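\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathbb{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\kk}{\mathbf{k}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{The gQt-rank of color videos as a function of the Fourier axis: a characterization via nonnegative ternary forms}
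\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gQt-rank of a third-order quaternion tensor is defined through a quaternion Fourier transform whose axis $\mu$ is an arbitrary unit pure quaternion. We determine all the ways in which this rank can depend on the axis. A function on the sphere of axes with values $s_1<\cdots<s_v$ is the gQt-rank of a nonzero tensor if and only if it equals $\max_i(s_i-\frac12\ord_\mu F_i)$, where $F_i$ is a nonzero nonnegative ternary form of degree $2\lfloor s_i/2\rfloor$ and $s_1\ge1$. Every such function is attained by a color video of size $s_v\times s_v\times(2v-1)$, and this size cannot be reduced in general. The main tool is a representation theorem: every nonnegative polynomial of degree $n$ on the sphere is the Study determinant of an $n\times n$ pencil $C-\mu S$ with $C,S$ pure, whose corank is everywhere half the order of vanishing. As consequences, we describe all possible sets of rank-minimizing axes, and we show that Nagata's conjecture on plane curves is equivalent to an inequality between gQt-ranks.

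{\bf keywords}: quaternion tensor; gQt-rank; quaternion Fourier transform; Study determinant; nonnegative polynomial
\end{abstract}

\section{Introduction}

This paper studies how the rank of a color video changes with the axis of the quaternion Fourier transform. Low-rank models built on the t-product of Kilmer and Martin \cite{KM} apply a discrete Fourier transform along the third mode of a tensor and then measure the ranks of the frontal slices. A color video becomes a third-order quaternion tensor when its three channels are placed on the imaginary units, and Qin, Ming and Zhang \cite{QMZ} extended the construction to this setting using the kernel $\exp(-2\pi\ii/n_3)$. Later, Qin, Ming, Sun and Zhang \cite{QMSZ} replaced $\ii$ by any point $\mu$ of the sphere
\[
\Sp\doteq\{x_1\ii+x_2\jj+x_3\kk:\ x_1^2+x_2^2+x_3^2=1\}.
\]
They obtained the gQt-product and the gQt-rank, and built color video inpainting models on them.

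In practice the axis is fixed in advance. It is $\ii$ in \cite{QMZ}, while the gray axis $(\ii+\jj+\kk)/\sqrt3$ is customary in signal processing \cite{PN}. Miao and Kou \cite{MK} compared several quaternion transforms numerically, and Sfikas and Retsinas \cite{SR} tested a few random axes in quaternion convolutional networks.

{\bf Motivation.} The definition in \cite{QMSZ} assigns to a single tensor $\A$ a whole sphere of ranks. We write $\rho_\A(\mu)$ for the gQt-rank with axis $\mu$, and call the function $\rho_\A$ the \emph{rank profile} of $\A$. For a real tensor it is constant. For a color video it need not be, and it records what the free choice of $\mu$ can gain. How much can the rank vary? How many axes can be optimal? Can the rank be small at many prescribed axes at once? These are all parts of one question, which to our knowledge has not been considered:
\begin{center}
\emph{Which functions on $\Sp$ are rank profiles?}
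\end{center}

{\bf Contribution.} We answer this question completely. Let $\PP_s$ be the set of nonzero real ternary forms of degree $2\lfloor s/2\rfloor$ that are nonnegative on $\R^3$, and let $\ord_\mu$ denote the order of vanishing at $\mu$.
\begin{itemize}
\item Every nonzero nonnegative polynomial $p$ of degree at most $n$ on $\Sp$ satisfies
\[
p(\mu)=\Sdet(C-\mu S),\qquad \rank(C-\mu S)=n-\tfrac12\ord_\mu p\qquad(\mu\in\Sp)
\]
for some pure quaternion matrices $C,S$ of size $n\times n$, where $\Sdet$ is the Study determinant (Theorem \ref{thm:sdet}). On the unit circle of $\C$, the analogous identity $p(z)=|\det(C-zS)|^2$ is a form of the Fej\'er--Riesz theorem.

\item The rank profiles of nonzero tensors are exactly the finite maxima of functions $s-\frac12\ord_\mu F$ with $s\ge1$ and $F\in\PP_s$ (Theorem \ref{thm:main}). A profile with $v$ values is attained by a color video with $2v-1$ frames, and this number is sharp for every $v$ (Theorem \ref{thm:frames}). Any three profiles with values at least $2$ occur together as the multi-gQt-rank of one video (Theorem \ref{thm:multi}).

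\item For nonconstant profiles with minimum $m$, the sets of optimal axes are exactly the nonempty zero sets of forms in $\PP_{m+1}$ (Theorem \ref{thm:opt}). The best possible relative saving of rank at $N$ prescribed axes is given by their Seshadri constant (Theorem \ref{thm:sesh}).
\end{itemize}

Our method comes from the theory of determinantal representations. The construction of matrices from a line bundle without cohomology goes back to Dixon \cite{Dixon}; see also Vinnikov \cite{Vin}. Representations whose corank equals the multiplicity, and their relation to the normalization, were studied by Kerner and Vinnikov \cite{KV}. The closest construction that we know is due to Bielawski and Schwachh\"ofer \cite[Section 2]{BS}. They relate sheaves on $\mathbb P^1\times\mathbb P^1$ with an antilinear symmetry of square $+1$ to spheres of complex structures, and the splitting \eqref{eq:split} below is the counterpart of theirs for square $-1$. Symmetries of square $-1$ on curves without real points are classical \cite{Witt,GH}. What we add is that these ideas yield a quaternion pencil for \emph{every} nonnegative polynomial, with pure coefficients and with the exact rank at each zero. For comparison, Br\"user and Kummer \cite{BK} showed that Robinson's nonnegative sextic is not the determinant of a positive semidefinite real symmetric matrix of quadratic forms.

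Section \ref{sec2} fixes notation and states the classical results that we use. Section \ref{sec3} proves the representation theorem, and Section \ref{sec4} characterizes rank profiles. Section \ref{sec5} gives consequences for the choice of the axis, and Section \ref{sec6} concludes.

\section{Preliminary}\label{sec2}

\subsection{Quaternion matrices and gQt-rank}

We identify $\C$ with $\R+\R\ii\subset\Q$, so that $\jj z=\bar z\jj$ for $z\in\C$. A quaternion matrix is \emph{pure} if its real part is zero. For $M=M_1+M_2\jj$ with complex $M_1,M_2$, put
\[
\chi(M)\doteq\begin{bmatrix}M_1&M_2\\-\bar M_2&\bar M_1\end{bmatrix}.
\]
The map $\chi$ respects sums, products and conjugate transposes. The singular values of $\chi(M)$ are those of $M$, each taken twice, so $\rank\chi(M)=2\rank M$; see \cite{Zhang}. The \emph{Study determinant} of a square matrix is $\Sdet M\doteq\det\chi(M)\ge0$.

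Let $\A\in\Q^{n_1\times n_2\times n_3}$ have frontal slices $A^{(1)},\dots,A^{(n_3)}$. The slices of its quaternion discrete Fourier transform (QDFT) with axis $\mu$ are
\begin{equation}\label{eq:slices}
\hat A_k(\mu)\doteq\sum_{l=0}^{n_3-1}\exp(-2\pi\mu kl/n_3)A^{(l+1)}=C_k-\mu S_k,\qquad k\in\mathbb Z/n_3\mathbb Z,
\end{equation}
where $C_k=\sum_l\cos(2\pi kl/n_3)A^{(l+1)}$ and $S_k=\sum_l\sin(2\pi kl/n_3)A^{(l+1)}$. We call a matrix function $C-\mu S$ a \emph{pencil}. Note that $\hat A_{-k}(\mu)=\hat A_k(-\mu)$, and that $\hat A_k$ is constant if $k=-k$.

The gQt-SVD of \cite{QMSZ} consists of the SVDs of the slices \eqref{eq:slices}, and the gQt-rank counts its nonzero singular tubes. It can therefore be written as follows.

\begin{definition}[{\bf rank profile}]
The rank profile of $\A$ is the function $\rho_\A(\mu)\doteq\max_k\rank\hat A_k(\mu)$ on $\Sp$.
\end{definition}

If $\A\ne0$, then $\rho_\A\ge1$ everywhere. By a \emph{color video} we mean a pure tensor whose three imaginary parts have all their entries in $[0,1]$.

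For a unit quaternion $u$ we have $u(C-\mu S)u^{-1}=uCu^{-1}-(u\mu u^{-1})\,uSu^{-1}$. This operation preserves ranks, Study determinants and purity, so in statements about pencils we may rotate $\Sp$ freely.

\subsection{Polynomials on the sphere}

A polynomial on $\Sp$ is the restriction of a real polynomial in $x_1,x_2,x_3$, and its degree is the least degree of such an extension. For $p\not\equiv0$, the order $\ord_\mu p$ is the largest integer $m$ such that $p(\nu)=O(|\nu-\mu|^m)$ as $\nu\to\mu$ in $\Sp$. For a ternary form, real or complex, this is the multiplicity of the corresponding projective curve at the point $[\mu]$. For $f\in\C[z,w]$, we write $\mult_{(a,b)}f$ for the lowest degree in its Taylor expansion at $(a,b)$.

For $z\in\C$, set
\[
q\doteq z+\jj,\qquad \mu(z)\doteq q^{-1}\ii q=\frac{(|z|^2-1)\ii+2\bar z\kk}{|z|^2+1}.
\]
This is a stereographic parametrization of $\Sp\setminus\{\ii\}$, and
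\begin{equation}\label{eq:hopf}
q\,(C-\mu(z)S)=qC-\ii qS=z(C-\ii S)+\jj(C+\ii S).
\end{equation}

\begin{lemma}\label{lem:stereo}
A nonzero polynomial $p$ on $\Sp$ has degree at most $n$ if and only if
\[
(1+|z|^2)^n\,p(\mu(z))=f(z,\bar z)
\]
for some $f\in\C[z,w]$ of degree at most $n$ in each variable. In that case the coefficient of $z^nw^n$ in $f$ is $p(\ii)$, and $\ord_{\mu(a)}p=\mult_{(a,\bar a)}f$ for all $a\in\C$.
\end{lemma}
\begin{proof}
The quotients of $1,z,\bar z,|z|^2$ by $1+|z|^2$ span the same complex space as $1,x_1,x_2,x_3$. Taking products of $n$ factors gives the first claim. The second follows by letting $z\to\infty$. The third holds because $z\mapsto\mu(z)$ is a local diffeomorphism and $(z,\bar z)$ is an invertible linear function of the real and imaginary parts of $z$.
\end{proof}

\subsection{Algebraic curves}

Let $X$ be a compact Riemann surface, possibly disconnected. For a divisor $D$, let $L(D)$ be the space of meromorphic functions $\varphi$ with $\ord_x\varphi\ge-D(x)$ for all $x\in X$. Such a function may vanish identically on some components. The Riemann--Roch theorem, summed over the components, states that
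\begin{equation}\label{eq:RR}
\dim L(D)=\deg D+c_X+\iota(D).
\end{equation}
Here $c_X$ is a constant, and the index of speciality $\iota(D)\ge0$ is nonincreasing in $D$ and vanishes when $D$ has large degree on each component.

Let $g\in\C[z,w]$ be irreducible and of positive degree in each variable. The compact normalization $Y_g$ of the curve $g=0$ is a connected Riemann surface, on which $z$ and $w$ are meromorphic functions of degrees $\deg_wg$ and $\deg_zg$. The multiplicity of a point is the sum of the multiplicities of the branches through it, that is,
\begin{equation}\label{eq:mult}
\mult_{(a,b)}g=\sum_{x\in Y_g:\ z(x)=a,\ w(x)=b}\min\{\ord_x(z-a),\ord_x(w-b)\}.
\end{equation}
See \cite{BrK} for plane curves and their normalizations.

For an antiholomorphic involution $\sigma$ of $X$, we write $\varphi^\sigma\doteq\overline{\varphi\circ\sigma}$. Near a fixed point, $\sigma$ is complex conjugation in a suitable coordinate, so every fixed point lies on an arc of fixed points. We also need Witt's theorem that $-1$ is a sum of two squares in the function field of a real curve without real points, in the following form.

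\begin{theorem}[Witt \cite{Witt}]\label{thm:witt}
If $X$ is connected and $\sigma$ has no fixed point, then there is a meromorphic function $h$ on $X$ with $hh^\sigma=-1$.
\end{theorem}

\section{Nonnegative Polynomials and Study Determinants}\label{sec3}

In this section we represent a nonnegative polynomial on $\Sp$ by a pencil. We first choose a divisor on its complex zero curve, then read off a quaternion matrix, and finally make the pencil pure.

\subsection{A divisor with a quaternionic structure}

\begin{lemma}\label{lem:div}
Let $X$ be a compact Riemann surface, possibly disconnected, with an antiholomorphic involution $\sigma$ and a meromorphic function $h$ such that $hh^\sigma=-1$. Define the antilinear map $J\varphi\doteq h\varphi^\sigma$, which satisfies $J^2=-1$. Then there is a divisor $D$ such that

\emph{(i)} $JL(D+G)=L(D+\sigma G)$ for every divisor $G$;

\emph{(ii)} $\dim L(D+G)=\deg G$ for every divisor $G\ge0$.
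\end{lemma}
\begin{proof}
Since $\ord_x(J\varphi)=\ord_xh+\ord_{\sigma x}\varphi$, we have $JL(G)=L(\sigma G-(h))$, where $(h)$ is the divisor of $h$. Call $D$ \emph{admissible} if $\sigma D-D=(h)$. An admissible divisor satisfies (i). In particular $J$ makes $L(D)$ a vector space over $\Q$, so its complex dimension is even.

The polar divisor of $h$ is admissible because $h^\sigma=-1/h$. Adding or subtracting $x+\sigma x$ preserves admissibility. Hence there are admissible divisors with $\iota(D)=0$, and among them we choose one for which $\dim L(D)$ is least.

Suppose that $0\ne\varphi\in L(D)$. Take $x$ outside the support of $D$ with $\varphi(x)\neq0$, and put $D'=D-x-\sigma x$. Then $\dim L(D')<\dim L(D)$, while \eqref{eq:RR} gives
\[
\dim L(D')=\dim L(D)-2+\iota(D').
\]
Both dimensions are even, so $\iota(D')=0$, contrary to the choice of $D$. Thus $L(D)=0$ and $\deg D+c_X=0$. For $G\ge0$ we have $\iota(D+G)=0$, and \eqref{eq:RR} gives (ii).
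\end{proof}

\subsection{From the curve to a quaternion matrix}

Call $g\in\C[z,w]$ \emph{monic} if the coefficient of $z^{\deg_zg}w^{\deg_wg}$ is $1$. For $M\in\Q^{n\times n}$, define
\[
\Phi_M(z,w)\doteq\diag(zI_n,wI_n)-\chi(M).
\]
Then $\Phi_M(z,\bar z)=\chi(zI-M)$, and $\det\Phi_M$ is monic of degree $n$ in each variable.

\begin{theorem}\label{thm:plane}
Let $f\in\C[z,w]$ be monic of degree $n\ge1$ in each variable, with $f(z,\bar z)\ge0$ for all $z\in\C$. Then there is $M\in\Q^{n\times n}$ such that
\begin{equation}\label{eq:goal}
\det\Phi_M=f,\qquad \dim\ker\Phi_M(a,b)=\mult_{(a,b)}f\quad\text{for all }(a,b)\in\C^2.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: factorization.} The coefficient in the definition of a monic polynomial is multiplicative. Hence $f$ is, in a unique way, a product of monic irreducible polynomials. Put $g^\dagger(z,w)\doteq\overline{g(\bar w,\bar z)}$. Since $f(z,\bar z)$ is real, $f^\dagger=f$. Therefore $f$ is a product of blocks $f_0$ of two kinds:
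\begin{itemize}
\item[(a)] $f_0=gg^\dagger$ with $g$ monic and irreducible, where $g=g^\dagger$ is allowed;
\item[(b)] $f_0=g=g^\dagger$ is monic and irreducible, and its exponent in $f$ is odd.
\end{itemize}
A block has the same degree $m$ in $z$ and in $w$. Under direct sums of matrices, determinants multiply and coranks add. So it suffices to find $M\in\Q^{m\times m}$ satisfying \eqref{eq:goal} for each block $f_0$. If $g$ involves only one variable, then $f_0=(z-c)(w-\bar c)$ and $M=(c)$ works. From now on $g$ involves both variables.

\emph{Step 2: the Riemann surface.} The map $(a,b)\mapsto(\bar b,\bar a)$ lifts to an antiholomorphic bijection $Y_g\to Y_{g^\dagger}$. In case (a), let $X$ be the disjoint union of $Y_g$ and $Y_{g^\dagger}$, and let $\sigma$ exchange the two components by this bijection. The function $h$ equal to $1$ on one component and to $-1$ on the other satisfies $hh^\sigma=-1$.

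In case (b), let $X=Y_g$ and let $\sigma$ be the lift. If $\sigma$ had a fixed point, it would have an arc of them, and $g$ would vanish at infinitely many points $(a,\bar a)$. One of these is a smooth point of $g=0$ at which no other irreducible factor of $f$ vanishes. There $f(z,\bar z)$ vanishes to odd order, which is impossible for a nonnegative function. So $\sigma$ has no fixed point, and Theorem \ref{thm:witt} provides $h$.

In both cases $z^\sigma=w$, and we take $J$ and $D$ from Lemma \ref{lem:div}. Let $Z_a,W_b$ be the zero divisors of $z-a,\,w-b$, and let $Z_\infty,W_\infty$ be the polar divisors of $z,w$. All four have degree $m$, and $\sigma W_\infty=Z_\infty$. By \eqref{eq:mult},
\begin{equation}\label{eq:min}
\deg\min(Z_a,W_b)=\mult_{(a,b)}f_0.
\end{equation}
Moreover $\min(Z_\infty,W_\infty)=0$. Indeed, $z^{-m}w^{-m}f_0(z,w)$ vanishes identically on $X$, but it would tend to $1$ at a common pole.

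\emph{Step 3: the matrix.} Put $V=L(D+W_\infty)$ and $E=L(D+Z_\infty+W_\infty)$. By Lemma \ref{lem:div} these spaces have dimensions $m$ and $2m$, we have $JV=L(D+Z_\infty)$, and $V\cap JV=L(D)=0$. Hence
\begin{equation}\label{eq:split}
E=V\oplus JV.
\end{equation}
Let $\mathbf v$ be a column whose entries form a basis of $V$. Since $zV\subset E$, there are complex matrices $M_1,M_2$ with
\[
z\mathbf v=M_1\mathbf v+M_2J\mathbf v,\qquad wJ\mathbf v=-\bar M_2\mathbf v+\bar M_1J\mathbf v,
\]
where the second identity is obtained by applying $J$ to the first. With $M=M_1+M_2\jj$ this reads
\[
\Phi_M(a,b)\begin{bmatrix}\mathbf v\\J\mathbf v\end{bmatrix}=-\begin{bmatrix}(z-a)\mathbf v\\(w-b)J\mathbf v\end{bmatrix}.
\]
By \eqref{eq:split}, the rank of $\Phi_M(a,b)$ is the dimension of $(z-a)V+(w-b)JV$. Both summands have dimension $m$, because $z$ and $w$ are nonconstant on each component. The corank is therefore the dimension of
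\begin{align*}
(z-a)V\cap(w-b)JV&=L(D+Z_\infty+W_\infty-Z_a)\cap L(D+Z_\infty+W_\infty-W_b)\\
&=L\big(D+Z_\infty+W_\infty-\max(Z_a,W_b)\big)\\
&=(z-a)(w-b)\,L\big(D+\min(Z_a,W_b)\big).
\end{align*}
By Lemma \ref{lem:div}(ii) and \eqref{eq:min}, this dimension is $\mult_{(a,b)}f_0$.

Finally, the determinant of a polynomial matrix vanishes at each point to order at least the corank. Thus $\det\Phi_M$ vanishes along the curve $f_0=0$, and it vanishes doubly there if $f_0=g^2$. So $f_0$ divides $\det\Phi_M$. Both are monic of degree $m$ in each variable, and hence they are equal.
\end{proof}

\subsection{Pure pencils on the sphere}

\begin{theorem}[{\bf Study determinant representation}]\label{thm:sdet}
Let $n\ge1$, and let $p\not\equiv0$ be a nonnegative polynomial of degree at most $n$ on $\Sp$. Then there are pure matrices $C,S\in\Q^{n\times n}$ such that
\begin{equation}\label{eq:sdet}
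\Sdet(C-\mu S)=p(\mu),\qquad \rank(C-\mu S)=n-\tfrac12\ord_\mu p\qquad\text{for all }\mu\in\Sp.
\end{equation}
\end{theorem}
\begin{proof}
If $p$ is constant, take $C=p^{1/(2n)}\ii I$ and $S=O$. A pencil of smaller size can be enlarged by a direct sum with the constant pencil $\ii I$. So we may assume that $\deg p=n$ and, after a rotation and a scaling, that $p(\ii)=1$.

Let $f$ be given by Lemma \ref{lem:stereo} and $M$ by Theorem \ref{thm:plane}. Define $C,S$ by
\[
C-\ii S=I,\qquad C+\ii S=\jj M.
\]
By \eqref{eq:hopf}, $q(C-\mu(z)S)=zI-M$. Since $\Sdet(qI)=(1+|z|^2)^n$, the identities \eqref{eq:sdet} for $\mu\ne\ii$ follow from \eqref{eq:goal} and Lemma \ref{lem:stereo}. For $\mu=\ii$ they are clear.

It remains to make $C$ and $S$ pure. Consider the real subspace
\[
T\doteq\{\mathbf x\in\Q^n:\ \Re(C\mathbf x)=\Re(S\mathbf x)=0\}.
\]
If $T$ spans $\Q^n$ as a right $\Q$-space, choose an invertible matrix $U$ with columns in $T$, and scale it by a real number so that $\Sdet U=1$. Then $CU$ and $SU$ are pure and satisfy \eqref{eq:sdet}.

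Suppose that $T$ does not span. Then $\mathbf yT=0$ for some nonzero row vector $\mathbf y$. For each $c\in\Q$, the real functional $\mathbf x\mapsto\Re(c\mathbf y\mathbf x)$ vanishes on $T$, so it is a real combination of the $2n$ functionals that define $T$. Therefore the real span $R$ of the rows of $C$ and $S$ contains $\Q\mathbf y$, and so does $qR$ for every $q=z+\jj$.

Identify the row $\mathbf y_1+\mathbf y_2\jj$ with $(\mathbf y_1,\mathbf y_2)\in\C^{2n}$, with $\C$ acting on the left. The space $qR$ has real dimension at most $2n$ and contains the complex plane $\Q\mathbf y$. So its complex span has dimension at most $2+(2n-4)<2n$. On the other hand, for $z\neq0$ and $w=-1/z$, the rows of $\Phi_M(z,w)$ are the rows of
\[
zI-M=qC-\ii qS\qquad\text{and}\qquad w\jj I-\jj M=-z^{-1}(qC+\ii qS).
\]
They all lie in this complex span, so $f(z,-1/z)=0$ for all $z\ne0$. Thus $1+zw$ divides $f$, and Lemma \ref{lem:stereo} gives $\deg p\le n-1$, a contradiction.
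\end{proof}

\begin{example}
For $p=4x_3^2$ one can take
\[
C-\mu S=\begin{bmatrix}\ii&\mu\ii\\\jj&-\mu\jj\end{bmatrix}.
\]
Subtracting $\kk$ times the first row from the second leaves $(0,\,-(\mu\kk+\kk\mu)\ii)=(0,\,2x_3\ii)$. The rank is $1$ on the great circle $x_3=0$ and $2$ elsewhere.
\end{example}

\section{Rank Profiles of Color Videos}\label{sec4}

We now return to tensors. We characterize their rank profiles, determine how many frames are needed, and then treat the three modes together.

\subsection{Characterization of rank profiles}

The first lemma passes from a tensor to nonnegative forms, and the second passes back.

\begin{lemma}\label{lem:nec}
Let $1\le s\le\max\rho_\A$. Then there is $F\in\PP_s$ such that, for all $\mu\in\Sp$,
\[
F(\mu)=0\ \Leftrightarrow\ \rho_\A(\mu)<s,\qquad\text{and}\qquad \ord_\mu F\ge2\big(s-\rho_\A(\mu)\big).
\]
\end{lemma}
\begin{proof}
Because $\mu^*\mu=1$, the Gram matrix
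\[
H_k(\mu)\doteq\hat A_k(\mu)^*\hat A_k(\mu)=C_k^*C_k+S_k^*S_k+S_k^*\mu C_k-C_k^*\mu S_k
\]
is an affine function of $\mu\in\Sp$. Let $p_k(\mu)$ be the $s$-th elementary symmetric function of the squared singular values of $\hat A_k(\mu)$. Their $j$-th power sum $\frac12\tr\chi(H_k)^j$ has degree at most $j$. By Newton's identities, $p_k$ is a polynomial of degree at most $s$. It is nonnegative and vanishes exactly where $\rank\hat A_k<s$.

Suppose that $\rank\hat A_k(\mu)=t<s$. Singular values are Lipschitz functions of the matrix, so all but $t$ of the singular values of $\hat A_k(\nu)$ are $O(|\nu-\mu|)$. Hence $p_k(\nu)=O(|\nu-\mu|^{2(s-t)})$.

The sum $\sum_kp_k$ therefore has the required zero set and orders, and it is not identically zero. It is even, since $p_{-k}(\mu)=p_k(-\mu)$. So it has an extension to $\R^3$ in which all monomials have even degree at most $s$. Multiplying these monomials by powers of $x_1^2+x_2^2+x_3^2$ gives the form $F$.
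\end{proof}

\begin{lemma}\label{lem:suf}
Let $s_1,\dots,s_v$ be positive integers, and let $F_i\in\PP_{s_i}$ for $2\le i\le v$. If $n_1,n_2\ge\max_is_i$ and $n_3\ge2v-1$, then some color video $\A\in\Q^{n_1\times n_2\times n_3}$ satisfies
\[
\rho_\A(\mu)=\max\big\{s_1,\ s_2-\tfrac12\ord_\mu F_2,\ \dots,\ s_v-\tfrac12\ord_\mu F_v\big\}.
\]
\end{lemma}
\begin{proof}
For $1\le k\le v-1$, Theorem \ref{thm:sdet} gives a pure pencil $C'_k-\mu S'_k$ of size $s_{k+1}$ and rank $s_{k+1}-\frac12\ord_\mu F_{k+1}$. This rank is an even function of $\mu$. Pad the pencil with zeros to size $n_1\times n_2$. Let $B$ be the sum of the $n_1\times n_2$ all-ones matrix and $\diag(I_{s_1-1},O)$; it has positive entries and rank $s_1$. For $t>0$, define
\[
A^{(l+1)}=t(\ii+\jj+\kk)B+\sum_{k=1}^{v-1}\Big(\cos\frac{2\pi kl}{n_3}\,C'_k+\sin\frac{2\pi kl}{n_3}\,S'_k\Big),\qquad 0\le l<n_3.
\]
Since $v-1<n_3/2$, the QDFT slices are
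\[
\hat A_0=n_3t(\ii+\jj+\kk)B,\qquad \hat A_{\pm k}(\mu)=\frac{n_3}2(C'_k\mp\mu S'_k)\quad(1\le k\le v-1),
\]
and all the others vanish. This gives the stated profile. For large $t$ all three channels are positive, and a real scaling brings them into $[0,1]$.
\end{proof}

\begin{theorem}[{\bf rank profiles}]\label{thm:main}
Let $\rho$ be a function on $\Sp$ whose values are the positive integers $s_1<\cdots<s_v$. The following statements are equivalent.

\emph{(i)} $\rho$ is the rank profile of a quaternion tensor of some size.

\emph{(ii)} There are forms $F_i\in\PP_{s_i}$ such that
\[
\rho(\mu)=\max_{1\le i\le v}\Big(s_i-\frac12\ord_\mu F_i\Big)\qquad\text{for all }\mu\in\Sp.
\]

\emph{(iii)} For all $n_1,n_2\ge s_v$ and $n_3\ge2v-1$, $\rho$ is the rank profile of a color video in $\Q^{n_1\times n_2\times n_3}$.
\end{theorem}
\begin{proof}
Assume (i), and let $F_i$ be given by Lemma \ref{lem:nec} with $s=s_i$. Then $s_i-\frac12\ord_\mu F_i\le\rho(\mu)$ for all $i$ and $\mu$. Equality holds when $\rho(\mu)=s_i$, because then $F_i(\mu)\ne0$. This proves (ii).

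Assume (ii). Since $\rho\ge s_1$, the first term of the maximum can be replaced by the constant $s_1$, and Lemma \ref{lem:suf} gives (iii). Clearly (iii) implies (i).
\end{proof}

\subsection{The number of frames}

The condition $n_1,n_2\ge s_v$ in Theorem \ref{thm:main} is clearly necessary. To show that the bound on $n_3$ is also sharp, we use a rigidity property of a single pencil.

\begin{lemma}\label{lem:circle}
Suppose that the largest rank of $C-\mu S$ on a great circle $\Gamma$ is $s\ge1$, and that
\[
\sum_{\mu\in\Gamma}\big(s-\rank(C-\mu S)\big)\ge s.
\]
Then $\rank(C-\mu S)\le s$ on all of $\Sp$.
\end{lemma}
\begin{proof}
After a rotation, $\Gamma=\{\mu(t):t\in\R\}\cup\{\ii\}$ and the rank at $\ii$ is $s$. By \eqref{eq:hopf}, the rank at $\mu(t)$ is that of $tP+Q$, where $P=C-\ii S$ and $Q=\jj(C+\ii S)$. Every $2s\times2s$ minor of $t\chi(P)+\chi(Q)$ has degree at most $2s$, and it vanishes at each $t\in\R$ to order at least $2(s-\rank(tP+Q))$. By the hypothesis, all these minors are constant multiples of one polynomial.

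Fix $2s$ rows that contain a nonzero minor. For all but finitely many $t$ they span the row space, and their Pl\"ucker coordinates are proportional to a constant vector. So for these $t$ the kernel of $t\chi(P)+\chi(Q)$ is a fixed subspace of codimension $2s$. It is annihilated by $\chi(P)$ and $\chi(Q)$, hence by $\chi(C)$ and $\chi(S)$, and hence by $\chi(C-\mu S)$ for every $\mu$.
\end{proof}

\begin{theorem}\label{thm:frames}
For every $v\ge2$ there is a rank profile with exactly $v$ values that is not attained by any quaternion tensor with $n_3<2v-1$, whatever $n_1$ and $n_2$ are.
\end{theorem}
\begin{proof}
Choose distinct odd positive integers $e_1,\dots,e_{v-1}$, and an odd common multiple $m$ of them so large that $t_i\doteq(m/e_i+1)/2\ge v$ for all $i$. Let $\ell_1,\ell_2,\dots$ be real linear forms, any three of which are independent, and put
\[
G_i\doteq\prod_{j\le t_i+1,\ j\ne i}\ell_j\qquad(1\le i\le v-1).
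\]
The nonnegative form $G_i^{2e_i}$ has degree $2e_it_i=m+e_i$. By Lemma \ref{lem:suf},
\[
\rho(\mu)\doteq\max\Big\{m,\ \max_i\,(m+e_i-e_i\ord_\mu G_i)\Big\}
\]
is a rank profile. Its values lie in $\{m,m+e_1,\dots,m+e_{v-1}\}$. On the great circle $\Gamma_i=\{\ell_i=0\}$, all $G_j$ with $j\ne i$ vanish, and $G_i$ has exactly $2t_i$ zeros. So $\rho=m$ at these zeros and $\rho=m+e_i$ on the rest of $\Gamma_i$. In particular, $\rho$ has exactly $v$ values.

Let $\rho_\A=\rho$. For each $i$, some slice $\hat A_{k_i}$ has largest rank $m+e_i$ on $\Gamma_i$. Its rank is at most $m$ at $2t_i$ points of $\Gamma_i$. Hence this slice is not constant, so $k_i\ne-k_i$, and by Lemma \ref{lem:circle} its largest rank on $\Sp$ is $m+e_i$. The slices $\hat A_k$ and $\hat A_{-k}$ have the same largest rank on $\Sp$. It follows that the $2v-1$ residues $0,\pm k_1,\dots,\pm k_{v-1}$ are distinct.
\end{proof}

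\subsection{Profiles of the multi-gQt-rank}

The multi-gQt-rank of \cite{QMSZ} is the triple whose $j$-th entry is the largest rank of a mode-$j$ slice after the QDFT along mode $j$. As a function of $\mu$, each entry is a rank profile. Once they are at least $2$, there is no relation between the three entries.

\begin{theorem}\label{thm:multi}
Let $\rho_1,\rho_2,\rho_3$ be rank profiles whose values are at least $2$. For all large $n$, some color video in $\Q^{n\times n\times n}$ has multi-gQt-rank $(\rho_1(\mu),\rho_2(\mu),\rho_3(\mu))$ for every $\mu\in\Sp$.
\end{theorem}
\begin{proof}
By Theorems \ref{thm:main} and \ref{thm:sdet}, each $\rho_j$ is the maximum of the ranks of finitely many pure square pencils, and these ranks are even functions of $\mu$. Let $\mathbf c_k,\mathbf s_k\in\R^n$ have entries $\cos(2\pi kl/n)$ and $\sin(2\pi kl/n)$, $0\le l<n$. To a pencil $C-\mu S$ belonging to $\rho_3$, attach the tensor
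\[
\sum_{a,b}\mathbf c_{\alpha_a}\circ\mathbf c_{\beta_b}\circ(C_{ab}\mathbf c_\gamma+S_{ab}\mathbf s_\gamma),
\]
where $\circ$ is the outer product. Do the same for $\rho_1$ and $\rho_2$ with the modes permuted. Choose all the integer frequencies $\alpha_a,\beta_b,\gamma$, over all pencils, distinct and in $(0,n/2)$.

The nonzero mode-3 QDFT slices of the displayed tensor have frequencies $\pm\gamma$. They are positive multiples of $U(C\mp\mu S)V^T$, where the real matrices $U=[\mathbf c_{\alpha_a}]$ and $V=[\mathbf c_{\beta_b}]$ have full column rank. So they have the rank of the pencil. The nonzero slices in modes 1 and 2 have frequencies $\pm\alpha_a$ and $\pm\beta_b$. They are of the form $\mathbf x\mathbf c_\gamma^T+\mathbf y\mathbf s_\gamma^T$, so their rank is at most $2$.

In the sum of all these tensors, each QDFT slice receives a contribution from at most one summand. Hence the sum has the required multi-gQt-rank. Adding $t(\ii+\jj+\kk)$ to every entry only creates slices of rank one at frequency zero. Taking $t$ large and rescaling gives a color video.
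\end{proof}

\section{Consequences for the Choice of the Axis}\label{sec5}

In this section we use the characterization to answer the other questions raised in the introduction.

\subsection{Optimal axes}

An axis is \emph{optimal} for $\A$ if it minimizes $\rho_\A$.

\begin{theorem}\label{thm:opt}
Let $m\ge1$, and let $Z$ be a nonempty proper subset of $\Sp$. Then $Z$ is the set of optimal axes of a tensor with $\min\rho_\A=m$ if and only if $Z$ is the zero set of a nonnegative ternary form of degree $2\lceil m/2\rceil$. The tensor can be taken to be a color video of size $(m+1)\times(m+1)\times3$.
\end{theorem}
\begin{proof}
Necessity is Lemma \ref{lem:nec} with $s=m+1$. Conversely, a form $F\in\PP_{m+1}$ has order at least $2$ at each of its zeros. So $\max\{m,\ m+1-\frac12\ord_\mu F\}$ equals $m$ at these zeros and $m+1$ elsewhere, and Lemma \ref{lem:suf} applies.
\end{proof}

Count $\mu$ and $-\mu$ as one axis, and let $\delta(k)$ be the largest finite number of real points of a real plane curve of degree $2k$. A form with finitely many real projective zeros does not change sign. Therefore the largest finite number of optimal axes of a tensor with $\min\rho_\A=m$ is exactly $\delta(\lceil m/2\rceil)$. The values of $\delta$ recorded in \cite[Section 1]{BDIM} give the following table.
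\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
least gQt-rank $m$ & $1,2$ & $3,4$ & $5,6$ & $7,8$\\ \hline
largest finite number of optimal axes & $1$ & $4$ & $10$ & $19$\\ \hline
\end{tabular}
\end{center}
In general $(\frac43-o(1))k^2\le\delta(k)\le\frac32k(k-1)+1$, where the lower bound is due to Brugall\'e, Degtyarev, Itenberg and Mangolte and the upper bound is Petrovsky's inequality \cite{BDIM}. So this number grows quadratically with the rank, and it does not increase with the size of the video beyond $(m+1)\times(m+1)\times3$.

\begin{example}
Robinson's form
\[
x_1^6+x_2^6+x_3^6-\sum_{i\ne j}x_i^4x_j^2+3x_1^2x_2^2x_3^2
\]
is nonnegative, is not a sum of squares, and has exactly ten real projective zeros; see \cite{BK}. By Theorem \ref{thm:sdet} it agrees on $\Sp$ with the Study determinant of a $6\times6$ pencil. The resulting $6\times6\times3$ color video has gQt-rank $5$ at the ten axes
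\[
\frac{\ii\pm\jj\pm\kk}{\sqrt3},\qquad\frac{\ii\pm\jj}{\sqrt2},\qquad\frac{\jj\pm\kk}{\sqrt2},\qquad\frac{\kk\pm\ii}{\sqrt2},
\]
and gQt-rank $6$ at every other axis.
\end{example}

\subsection{Several prescribed axes}

Fix pairwise nonproportional axes $\mu_1,\dots,\mu_N$. For a nonzero tensor with $r=\max\rho_\A$, define its total relative saving at these axes by
\[
\Delta(\A)\doteq\frac1r\sum_{i=1}^N\big(r-\rho_\A(\mu_i)\big).
\]
For a nonconstant complex ternary form $G$, put $\kappa(G)\doteq\sum_i\ord_{\mu_i}G/\deg G$. The number $\varepsilon\doteq1/\sup_G\kappa(G)$ is the Seshadri constant of the $N$ points $[\mu_i]$ in the projective plane.

\begin{theorem}\label{thm:sesh}
For every tensor with $\Delta(\A)>0$ there is a form $G$ with $\Delta(\A)\le\frac12\kappa(G)$. For every $G$ there is a color video with three frames and $\Delta(\A)=\frac12\kappa(G)$. In particular,
\[
\sup_\A\Delta(\A)=\frac1{2\varepsilon}.
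\]
\end{theorem}
\begin{proof}
For the first claim, take the form given by Lemma \ref{lem:nec} with $s=r$. For the second, put $r=2\deg G$, so that $|G|^2\in\PP_r$. Since $\ord_\mu G\le\deg G$, Lemma \ref{lem:suf} with $s_1=1$ and $s_2=r$ gives a three-frame video with profile $r-\ord_\mu G$.
\end{proof}

\begin{corollary}
For every quaternion tensor and all $\mu,\nu\in\Sp$,
\[
\rho_\A(\nu)\le2\rho_\A(\mu),\qquad \rho_\A(\nu)\le\tfrac12\big(\rho_\A(\ii)+\rho_\A(\jj)+\rho_\A(\kk)\big).
\]
Both bounds are attained by color videos.
\end{corollary}
\begin{proof}
For one axis we have $\kappa(G)\le1$, with equality for a line through it. At the axes $\ii,\jj,\kk$, the order of $G$ is at most that of any monomial $x_1^ax_2^bx_3^c$ occurring in it, and these orders are $b+c$, $a+c$ and $a+b$. So $\kappa(G)\le2$, with equality for $G=x_1x_2x_3$. Now apply Theorem \ref{thm:sesh}.
\end{proof}

The first of these inequalities can also be deduced from the change-of-axis formula in \cite[Lemma 3.1]{QMSZ}.

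For any $N$ axes, a form of degree $d$ with order at least $t$ at each of them exists as soon as $\binom{d+2}2>N\binom{t+1}2$. Letting $t\to\infty$ gives $\sup_\A\Delta(\A)\ge\frac12\sqrt N$. This is an effect of noncommutativity, since the rank losses of a complex matrix pencil of generic rank $r$ add up to at most $r$.

Call the axes \emph{generic} if the $2N$ affine coordinates of the points $[\mu_i]$ are algebraically independent over $\mathbb Q$. Nagata \cite{Nagata} conjectured that $\kappa(G)<\sqrt N$ for every $G$ when the points are generic and $N\ge10$, and he proved it when $N\ge16$ is a perfect square. Theorem \ref{thm:sesh} gives the following result at once.

\begin{corollary}
Let $N\ge10$, and let $\mu_1,\dots,\mu_N$ be generic axes. The inequality
\[
\frac1N\sum_{i=1}^N\rho_\A(\mu_i)>\Big(1-\frac1{2\sqrt N}\Big)\max_{\mu\in\Sp}\rho_\A(\mu)
\]
holds for all nonzero quaternion tensors if and only if Nagata's conjecture holds for $N$ points. It suffices to test color videos with three frames. In particular, the inequality holds when $N\ge16$ is a perfect square, and its constant cannot be improved.
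\end{corollary}

\section{Conclusions}\label{sec6}

We have determined all the functions that occur as the gQt-rank of a fixed tensor when the Fourier axis varies. They are described by the orders of vanishing of nonnegative ternary forms whose degrees are bounded by the ranks, and all of them occur for color videos. The realization rests on the fact that every nonnegative polynomial of degree $n$ on the sphere is the Study determinant of a pure $n\times n$ pencil.

The characterization identifies the largest finite number of optimal axes with the constant $\delta(k)$ of real algebraic geometry, and the best simultaneous saving with a Seshadri constant. It does not give new values of these constants. All our results concern exact rank, and the corresponding description of the nuclear norm as a function of the axis is a natural next problem.

\end{document}
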